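# A Double-Logarithmic Law for Difference of log-sum-exp Networks and Subtraction-Free Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore, Gaubert and Possieri proved that differences of log-sum-exp networks, and the associated subtraction-free expressions, are universal approximators. We determine how accurately these models can reproduce a corner. Fix a continuous piecewise affine function of one variable whose slope has total variation $V>0$. For networks of temperature $T\le 1$, width $K$ and weights bounded by $W$, the least uniform error is asymptotic to
$$\frac{\pi BV}{4}\cdot\frac{T}{W\log\min\{K,\log W\}}\qquad(K,W\to\infty),$$
where $B=0.2801\ldots$ is Bernstein's constant. The same order holds for each fixed non-affine difference of two max-affine functions in any dimension. For unrestricted width, it is also the worst-case order over differences of 1-Lipschitz convex functions on $[0,1]$. We deduce a subtraction-free counterpart of Newman's theorem: the least relative error in approximating $\max(1,z)$, $z>0$, by a ratio of degree-$N$ polynomials with nonnegative coefficients is asymptotic to $\pi B/(2N\log\log N)$.

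## I. Introduction

### A. Motivation

A difference of log-sum-exp network at temperature $T$, or $\mathrm{DLSE}_T$ network, computes $T\log(P/Q)$, where $P$ and $Q$ are exponential sums with positive coefficients. Calafiore, Gaubert and Possieri [1], building on [2], showed that these networks approximate every continuous function on a compact convex set. They deduced a similar theorem for subtraction-free expressions in the sense of [3].

Their basic step replaces a maximum of $K$ affine functions by a log-sum-exp, with error at most $T\log K$. Examples 1 and 2 of [1] carry this out for piecewise affine functions of one variable. A quotient can do better: at $T=1$, the Lehmer mean $(1+z^{N})/(1+z^{N-1})$ already approximates $\max(1,z)$ with relative error $O(1/N)$. If negative coefficients were allowed, Newman's theorem [5] would give $O(e^{-\sqrt N})$. We ask how much of this gain survives without subtraction.

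### B. Contribution

Exactly a factor of order $\log\log N$ survives.

Theorem 1 is a lower bound for every Lipschitz function of one variable with corners, in terms of temperature, weight bound and width. The biases are unrestricted. Theorem 2 attains this bound for piecewise affine functions, with the exact constant in one variable and the exact order in several. Theorem 3 shows that, for unrestricted width and $T\le1$, no difference of 1-Lipschitz convex functions on $[0,1]$ is harder in order than a single corner.

Corollary 1 gives the subtraction-free form of Newman's theorem. Corollary 2 shows that a shortest subtraction-free expression approximating $\max(z_1,z_2)$ with relative error $\varepsilon$ has length of order $1/(\varepsilon\log\log(1/\varepsilon))$, even when the radicals used in [1] are allowed.

The two logarithms have separate causes. Informally, positivity limits the cancellation between $P$ and $Q$, so near a corner their normalized difference behaves like a polynomial of degree $\log W$. Division by $Q$ then acts like the weight $e^{-|u|}$, for which degree $m$ resolves only distances of order $1/\log m$.

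### C. Related work

For $|x|$ on $[-1,1]$, the best polynomial error is asymptotic to $B/N$ [4], and the best rational error is asymptotic to $8e^{-\pi\sqrt N}$ [5], [6]. Polynomials with positive Bernstein coefficients, which correspond to the fixed denominator $(1+z)^N$, are studied in [7], [8]. Closest to our setting is Borwein [9], who obtained upper bounds for rational functions with positive coefficients by rewriting polynomials in that form. Samakhoana and Grimmer [10] showed that log-sum-exp is nearly optimal among convex smoothings of the maximum with a prescribed curvature bound, which is a different constraint. We know of no earlier improvement on the order $1/N$ for our problem, and of no matching lower bound.

Several ingredients of the proofs come from earlier work. The logarithmic rate of polynomial approximation with weight $e^{-|u|}$ is due to Freud, Giroux and Rahman [11] and to Lubinsky, see [12]. Lemma 3 uses a generating function of Meixner–Pollaczek type, as do Bizeul and Klartag [13] for that weight. Passing to a limit problem for entire functions is Bernstein's method, developed for exponential weights by Ganzburg [14]. Lemma 1 is a variant of an estimate of Tijdeman [15], and the adaptive bisection in Theorem 3 follows an idea of Birman and Solomyak [16].

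## II. Notation and technical preliminaries

We write $t_+=\max(t,0)$ and $\mathrm i=\sqrt{-1}$. The letters $c,C$ denote positive constants that may change from line to line. Piecewise affine functions have finitely many pieces.

### A. Networks with limited resources

A function $f:\mathbb R^n\to\mathbb R$ belongs to $\mathrm{DLSE}_T$ if $f=T\log(P/Q)$, where each of $P,Q$ is a finite nonempty sum
$$\sum_k b_k\exp\big(\langle\boldsymbol\alpha^{(k)},x\rangle/T\big),\qquad b_k>0 .$$
It has *width* at most $K$ if each sum has at most $K$ terms. It has *weight bound* $W$ if all the weight vectors satisfy $\|\boldsymbol\alpha^{(k)}\|_\infty\le W$. The value $K=\infty$ means that the width is unrestricted. Sums and differences of $\mathrm{DLSE}_T$ functions are in $\mathrm{DLSE}_T$, and their weight bounds add.

Let $\mathcal E(\phi,X)$ be the infimum of $\sup_X|f-\phi|$ over the networks with parameters $(T,W,K)$. Set
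$$R\doteq\min\{K,\log W\},\qquad \kappa\doteq\frac{T}{W\log R}.$$
Limits of $\mathcal E/\kappa$ are taken along an arbitrary sequence of triples $(T,W,K)$ such that
$$R\to\infty,\qquad TR/W\to0. \tag{1}$$
When $T$ is bounded, the second condition follows from the first. Note that (1) implies $W/T\to\infty$ and $\kappa\to0$.

### B. Entire functions and Bernstein's constant

Define
$$B\doteq\inf_F\ \sup_{t\in\mathbb R}\big|F(t)-|t|\big|, \tag{2}$$
where $F$ ranges over entire functions of exponential type at most 1. By symmetrization, $F$ may be taken real on $\mathbb R$. Bernstein showed that (2) equals the constant in the polynomial problem, see [14]. Its value is $0.280169\ldots$ [17].

The *spectrum* of a function is the support of its Fourier transform. By the Paley–Wiener theorem, an entire function of type at most $\sigma$ that is square integrable on $\mathbb R$ has spectrum in $[-\sigma,\sigma]$. We use the kernels
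$$\chi(t)\doteq\Big(\frac{\sin(t/4)}{t/4}\Big)^4,\qquad \chi_\sigma(t)\doteq\frac{\sigma\chi(\sigma t)}{\int\chi}.$$
The function $\chi$ is even, has type 1 and finite second moment, and satisfies $0\le\chi\le\chi(0)=1$. Convolving an integrable function on $\mathbb R^d$ with $\chi_\sigma$ in each variable puts its spectrum in $[-\sigma,\sigma]^d$ and does not increase its $L^1$ norm. The uniform change is $O(1/\sigma)$ for a Lipschitz function, and $O(1/\sigma^2)$ for a function with Lipschitz derivative.

## III. A lower bound at corners

### A. Preliminary: two growth estimates

**Lemma 1.** *Let $H(z)=\sum_{j=1}^k c_je^{\lambda_jz}$, with distinct $\lambda_j\in[-1,1]$ and $k\le 2K$, where $K$ is a positive integer. Then $\max_{|z|\le K}|H(z)|\le e^{8K}\max_{[0,K]}|H|$.*

*Proof.* Fix a complex $z$ with $|z|\le K$, and put $t_j=e^{\lambda_j/2}$. Let
$$p(t)=\sum_{s<k}d_s\prod_{j\le s}(t-t_j)=\sum_{s<k}b_st^s$$
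interpolate $t^{2z}$ at the points $t_j$. The divided differences satisfy
$$|d_s|\le\Big|\binom{2z}{s}\Big|\max_{|\log t|\le1/2}|t^{2z-s}|\le 2^{4K}e^{2K}.$$
Since $1+t_j\le3$, we get $\sum|b_s|\le 2K(144e^2)^K\le e^{8K}$. Finally, $H(z)=\sum_jc_jp(t_j)=\sum_sb_sH(s/2)$. ∎

The next lemma converts growth on a long real interval into exponential type at a small scale.

**Lemma 2.** *Let $R\to\infty$ along a sequence, let $\Lambda=\log R$, and let $0\le\theta_R\to\theta$. Suppose that entire functions $G_R$ satisfy, for a fixed $C\ge1$,*
$$|G_R(u)|\le C(|u|+1/\Lambda)e^{\theta_R|u|}\quad(-R\le u\le R),\qquad |G_R(z)|\le e^{CR}\quad(|z|\le R).$$
*Then a subsequence of $\Lambda G_R(\zeta/\Lambda)$ converges locally uniformly to an entire function of type at most $2\theta/\pi$.*

*Proof.* In the upper half of the disc $|z|<R$, write $z=u+\mathrm iy$ and consider the harmonic functions
$$\eta(z)=u-\frac2\pi\operatorname{Im}\Big(z\log\frac zR\Big)=u\Big(1-\frac{2\arg z}{\pi}\Big)+\frac{2y}\pi\log\frac R{|z|},$$
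$$\omega(z)=\frac2\pi\arg\frac{R+z}{R-z}=\frac2\pi\arctan\frac{2Ry}{R^2-|z|^2}.$$
Both are nonnegative. We have $\eta=|u|$ on the diameter, $\omega=1$ on the arc, and $\omega\le2y/R$ for $|z|\le R/2$.

The subharmonic function $v=\log|G_R(z)/(z+\mathrm i/\Lambda)|$ is at most $\log(2C)+\theta_R|u|$ on the diameter and at most $CR$ on the arc. By the maximum principle,
$$v\le\log(2C)+\theta_R\eta+CR\,\omega .$$
The same argument applies in the lower half-disc. Hence, for $|z|\le R/2$,
$$|G_R(z)|\le2C\Big(|z|+\frac1\Lambda\Big)\exp\Big((\theta_R+2C)|z|+\frac{2\theta_R}{\pi}|y|\log\frac R{|z|}\Big).$$
Put $z=\zeta/\Lambda$. Then $|y|\log R=|\operatorname{Im}\zeta|$, while $|z|$ and $y\log|z|$ tend to zero uniformly for bounded $\zeta$. Thus
$$|\Lambda G_R(\zeta/\Lambda)|\le 2C(1+|\zeta|)\exp\Big(\frac{2\theta}{\pi}|\operatorname{Im}\zeta|+o(1)\Big)$$
on compact sets, and Montel's theorem gives the claim. ∎

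### B. The lower bound

**Theorem 1 (Cost of corners).** *Let $\phi$ be Lipschitz on a compact interval $I$. Suppose it has one-sided derivatives at distinct interior points $\gamma_1,\dots,\gamma_\nu$, with jumps $\alpha_i=\phi'(\gamma_i^+)-\phi'(\gamma_i^-)\neq0$. Under (1),*
$$\liminf\frac{\mathcal E(\phi,I)}{\kappa}\ge\frac{\pi B}{4}\sum_{i=1}^\nu|\alpha_i| .$$

*Proof.* We may assume that the lower limit is finite. Let $A$ be any larger number. Along a subsequence there are admissible networks $f=T\log(P/Q)$ with $|f-\phi|\le A\kappa$ on $I$. Put $L=W/T$ and $\Lambda=\log R$, so that $\kappa=1/(L\Lambda)$.

*The corners share one budget.* The function $\log Q$ is convex, and $(\log Q)'/L$ takes values in $[-1,1]$. By (1), the intervals $[\gamma_i-R/L,\gamma_i+R/L]$ are eventually disjoint and contained in $I$. Let $[c_i-\theta_i,c_i+\theta_i]$ be the image of the $i$th interval under $(\log Q)'/L$. Monotonicity gives $\sum\theta_i\le1$. After passing to a subsequence,
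$$\theta_i\to\theta_i^*,\qquad\sum_i\theta_i^*\le1. \tag{3}$$

*Rescaling at one corner.* Fix $i$ and omit it from the notation. Define the entire functions
$$\tilde Q(z)=\frac{Q(\gamma+z/L)}{Q(\gamma)},\qquad \tilde P(z)=e^{-\phi(\gamma)/T}\,\frac{P(\gamma+z/L)}{Q(\gamma)},$$
$$H=W(\tilde P-\tilde Q),\qquad G(z)=e^{-cz}H(z).$$
All exponents in $\tilde P$ and $\tilde Q$ lie in $[-1,1]$. For $-R\le u\le R$, let $\Delta(u)=L\big(f(\gamma+u/L)-\phi(\gamma)\big)$. Then
$$|\Delta(u)|\le\operatorname{Lip}(\phi)|u|+A/\Lambda,\qquad \tilde P(u)/\tilde Q(u)=e^{\Delta(u)/W}.$$
Since $R\le\log W$, the ratio $\Delta/W$ tends to zero uniformly. Using also the definition of $c$ and $\theta$, we obtain, uniformly on $[-R,R]$,
$$H(u)=(1+o(1))\Delta(u)\tilde Q(u),\qquad|\log\tilde Q(u)-cu|\le\theta|u|. \tag{4}$$
So $G$ satisfies the first hypothesis of Lemma 2.

For the second hypothesis, let $|z|\le R$. If $R=\log W$, positivity of the coefficients gives
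$$|H(z)|\le W\big(\tilde P(0)+\tilde Q(0)\big)e^{R}\le3e^{2R}.$$
If $R=K$, Lemma 1 and (4) give $|H(z)|\le CRe^{9R}$. In both cases $|G(z)|\le e^{11R}$ eventually.

*The limit problem.* By Lemma 2, a subsequence of $\Lambda G(\zeta/\Lambda)$ converges to an entire function $F$ of type at most $2\theta^*/\pi$. For fixed real $t$, (4) gives
$$\Lambda G(t/\Lambda)=(1+o(1))\,\frac{f(\gamma+\kappa t)-\phi(\gamma)}{\kappa}.$$
Let $s$ be the mean of the two one-sided derivatives of $\phi$ at $\gamma$. It follows that
$$\big|F(t)-st-\tfrac\alpha2|t|\big|\le A\qquad(t\in\mathbb R).$$
For any $\sigma>2\theta^*/\pi$, the function $\frac{2\sigma}{\alpha}\big(F(t/\sigma)-st/\sigma\big)$ is admissible in (2), so $B\le2\sigma A/|\alpha|$. Therefore $\theta_i^*A\ge\frac{\pi B}{4}|\alpha_i|$ for each $i$. Summing and using (3) proves the theorem. ∎

## IV. Matching approximation results

The construction first finds a signed exponential sum that corrects the error of a soft maximum. It then places the positive terms of this sum in the numerator and the negative terms in the denominator. For large integers $m$, put
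$$\sigma_m\doteq\frac2\pi\log\frac{m}{3\log m}\sim\frac2\pi\log m .$$

### A. Preliminary: oscillations from real exponentials

**Lemma 3.** *Fix $d\ge1$ and $0<\rho\le1$. Let $m$ be sufficiently large and $m^{-7}\le h\le m^{-6}$. For every continuous integrable $g:\mathbb R^d\to\mathbb R$ with spectrum in $[-\rho\sigma_m,\rho\sigma_m]^d$, there is a sum*
$$S_0(v)=\sum_{k\in\{0,\dots,m-1\}^d}c_ke^{h\langle k,v\rangle},\qquad c_k\in\mathbb R,$$
*such that $\sum|c_k|\le m^{9dm}\|g\|_{L^1}$ and $|S_0(v)-g(v)|\le m^{-1/2}\|g\|_{L^1}\,e^{\rho\|v\|_1}$ on $\mathbb R^d$.*

*Proof.* For $|s|<1$, expand
$$\exp\Big(\frac{4\mathrm i\rho}{\pi}\,u\operatorname{artanh}s\Big)=\sum_{k\ge0}\Pi_k(u)s^k .$$
Each $\Pi_k$ is a polynomial of degree at most $k$. Since $|\operatorname{Im}\operatorname{artanh}s|<\pi/4$, Cauchy's estimate gives $|\Pi_k(u)|\le e^{\rho|u|}$ for real $u$. Cauchy's estimate on the circles $|s|=1/2$, $|u|=1$ bounds the coefficients of $\Pi_k$ by $3\cdot2^k$.

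Given $|\xi|\le\rho\sigma_m$, take $s=\tanh(\pi\xi/(4\rho))$. Then $1-|s|\ge e^{-\pi\sigma_m/2}=3(\log m)/m$. The polynomial $p_\xi=\sum_{k<m}\Pi_ks^k$ has coefficients bounded by $3\cdot2^m$, and for real $u$,
$$|p_\xi(u)-e^{\mathrm i\xi u}|\le\frac{|s|^m}{1-|s|}e^{\rho|u|}\le m^{-2}e^{\rho|u|}.$$

Let $u_h=(e^{hu}-1)/h$ and $S_\xi(u)=p_\xi(u_h)$. This is a combination of the functions $e^{hku}$, $0\le k<m$. Its coefficients have absolute sum at most $3m2^m(2/h)^m\le m^{8m}$.

If $|u|\le m^2$, then $|u_h-u|\le hu^2\le m^{-2}$, so
$$|S_\xi(u)-e^{\mathrm i\xi u}|\le m^{-2}e^{\rho|u|+1}+\sigma_mm^{-2}.$$
If $|u|>m^2$, then $|S_\xi(u)|\le3m(2|u|e^{h|u|})^m\le e^{\rho|u|/2}$. In both cases, for large $m$,
$$|S_\xi(u)-e^{\mathrm i\xi u}|\le m^{-1}e^{\rho|u|}. \tag{5}$$

Write $g(v)=\int\hat g(\xi)e^{\mathrm i\langle\xi,v\rangle}d\xi$, where $\int|\hat g|\le\sigma_m^d\|g\|_{L^1}$, and set
$$S_0(v)=\operatorname{Re}\int\hat g(\xi)\prod_{j=1}^dS_{\xi_j}(v_j)\,d\xi .$$
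By (5), the product differs from $e^{\mathrm i\langle\xi,v\rangle}$ by at most $2^dm^{-1}e^{\rho\|v\|_1}$. Both claims follow, since $(2\sigma_m)^d\le m^{1/2}$ for large $m$. ∎

### B. Correcting the soft maximum

For $u\in\mathbb R^r$, define
$$Z(u)\doteq\sum_je^{u_j},\qquad\Gamma(u)\doteq\sum_j(\max u-u_j)e^{u_j}.$$
Thus $\Gamma/Z$ is the gap between $\max u$ and the softmax average of the $u_j$. A *correction* is a finite sum $S(u)=\sum_kc_ke^{\langle a_k,u\rangle}$ with real coefficients, whose exponents $a_k$ are probability vectors. We write $\|S\|=\sum|c_k|$.

**Lemma 4.** *Fix $r\ge2$. Let $m$ be large and $m^{-7}\le h\le m^{-6}$.*

*(a) There is a correction with at most $Cm^{r-1}$ terms such that $\|S\|\le m^{Cm}$ and $|S-\Gamma|/Z\le C/\log m$ on $\mathbb R^r$. Here $C$ depends only on $r$.*

*(b) For $r=2$, one can take the exponents to be $\big(\frac{1+hk}2,\frac{1-hk}2\big)$, $0\le k<m$, with $\|S\|\le m^{Cm}$ and*
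$$\frac{|S-\Gamma|}{Z}(u)\le\frac1{\sigma_m}\Big(\frac{B}{\cosh((u_1-u_2)/2)}+o(1)\Big)$$
*as $m\to\infty$, uniformly in $u$ and $h$.*

*Proof.* (a) We have $\max u-u_j=\max_{i\ne j}(u_i-u_j)_+$. Inclusion–exclusion for the maximum gives
$$\Gamma(u)=\sum_j\ \sum_{\emptyset\ne J\subseteq\{1,\dots,r\}\setminus\{j\}}(-1)^{|J|+1}e^{u_j}\min_{i\in J}(u_i-u_j)_+ .$$
Fix $j$ and $J$, and put $d=|J|$, $\rho=1/(2d)$ and $v=(u_i-u_j)_{i\in J}$. Up to sign, the corresponding summand is $e^{u_j+\rho\sum v_i}g(v)$, where
$$g(v)=e^{-\rho\|v\|_1}\min_i(v_i)_+$$
is Lipschitz and integrable. Convolve $g$ with $\chi_{\rho\sigma_m}$ in each variable and apply Lemma 3. This gives $S_0$ with $|S_0-g|\le Ce^{\rho\|v\|_1}/\log m$.

The function $e^{u_j+\rho\sum v_i}S_0(v)$ is a correction, because the nonzero entries of its exponents are $\rho+hk_i$ for $i\in J$ and $\frac12-h\sum k_i$. Its error is at most $CZ(u)/\log m$, because
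$$u_j+\rho\sum v_i+\rho\|v\|_1=u_j+\frac1d\sum(v_i)_+\le\max u .$$
Adding these corrections with their signs proves (a).

(b) Put $t=(u_1-u_2)/2$ and $\bar u=(u_1+u_2)/2$. Then $Z=2e^{\bar u}\cosh t$ and $\Gamma=2e^{\bar u}g(t)$, with $g(t)=|t|e^{-|t|}$. Choose $F$ in (2), real on $\mathbb R$, with error at most $B+1/m$. Let $\sigma=\sigma_m-1$ and
$$g_0(t)=g(t)-|t|\chi(t),\qquad \tilde g(t)=\chi(t)\frac{F(\sigma t)}\sigma+(g_0*\chi_\sigma)(t).$$
The function $g_0$ is integrable and has a Lipschitz derivative, since the two corners at 0 cancel. Hence
$$|\tilde g-g|\le\frac{B+1/m}{\sigma}+O(\sigma^{-2}),\qquad\|\tilde g\|_{L^1}=O(1).$$
By the Paley–Wiener theorem, $\tilde g$ has spectrum in $[-\sigma_m,\sigma_m]$. Lemma 3 with $d=\rho=1$ gives $S_0$ with $|S_0-\tilde g|\le Cm^{-1/2}\cosh t$. Take $S=2e^{\bar u}S_0(t)$. ∎

We now remove the signs. Consider a target of the form
$$\phi=\ell_0+\sum_{i=1}^\nu\epsilon_i\max_{1\le j\le r}\ell_{ij},\qquad\epsilon_i=\pm1, \tag{6}$$
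where $\ell_0$ and the $\ell_{ij}$ are affine functions on $\mathbb R^n$.

**Lemma 5.** *Let $S$ be a correction with $n_S$ terms and $\|S\|\le M$, where $1\le M\le w$. Let $T>0$ and $u^i=\frac wT(\ell_{i1},\dots,\ell_{ir})$. There is $f\in\mathrm{DLSE}_T$ of width at most $r^\nu(1+\nu n_S)$ such that, on $\mathbb R^n$,*
$$\Big|f-\phi-\frac Tw\sum_i\epsilon_i\frac{S-\Gamma}{Z}(u^i)\Big|\le C_{r,\nu}\frac{TM^2}{w^2}.$$
*Every weight vector of $f$ has the form*
$$\delta_0\nabla\ell_0+\sum_{i,j}(wa_{ij}+\delta_{ij})\nabla\ell_{ij}, \tag{7}$$
*where $\delta_0\in\{0,1\}$, each $(a_{ij})_j$ is an exponent of $S$ or a coordinate vector, and each $(\delta_{ij})_j$ is zero or a coordinate vector.*

*Proof.* Put $\tau=1/w$. For a correction $U$ with positive coefficients, form $U^\tau$ by multiplying each term $e^{\langle a,u\rangle}$ by $e^{\tau u_j}$, where $a_j$ is a largest entry of $a$. In particular, $Z^\tau(u)=Z((1+\tau)u)$. We claim that $U/Z$ and $U^\tau/Z^\tau$ lie in $[0,\|U\|]$, and that
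$$\log\frac{Z^\tau}Z=\tau\Big(\max u-\frac\Gamma Z\Big)+O(\tau^2),\qquad\frac{U^\tau}{Z^\tau}=\frac UZ+O(\tau\|U\|). \tag{8}$$

These statements are unchanged when a constant is added to all the $u_j$, so assume $\max u=0$. Then $Z,Z^\tau\ge1$ and every exponential is at most 1, which gives the first claim. The function $t\mapsto\log Z(tu)$ has derivative $-\Gamma/Z$ at $t=1$. For $t\ge1$, its second derivative lies between 0 and $\sum u_j^2e^{tu_j}\le r$. This proves the first formula in (8). Since $a_j\ge1/r$, each exponential in $U$ or $Z$ changes by at most $\tau|u_j|e^{u_j/r}\le r\tau$. This proves the second.

Split $S=S_+-S_-$ according to the signs of the coefficients, and set
$$P_i=(Z^\tau+\tau S_+^\tau)(u^i),\qquad Q_i=(Z+\tau S_-)(u^i).$$
By (8) and the inequality $|\log(1+y)-y|\le y^2/2$ for $y\ge0$,
$$T\log\frac{P_i}{Q_i}=\max_j\ell_{ij}+T\tau\frac{S-\Gamma}Z(u^i)+O(T\tau^2M^2).$$
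So $T$ times the logarithm of the fraction $e^{\ell_0/T}\prod_i(P_i/Q_i)^{\epsilon_i}$ has the required accuracy, and its weights have the form (7).

It remains to reduce the width. Apart from $e^{\ell_0/T}$, the numerator and the denominator each have the form $\prod_iY_i(1+y_i)$, where $Y_i$ is $Z(u^i)$ or $Z^\tau(u^i)$ and $0\le y_i\le\tau M$. Replace each by $(1+\sum_iy_i)\prod_iY_i$. This deletes some terms, leaves at most $r^\nu+\nu r^{\nu-1}n_S$ of them, and changes the logarithm by $O(\tau^2M^2)$. ∎

### C. Piecewise affine functions

**Theorem 2 (Exact rate).** *Assume (1).*

*(a) Let $\phi:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with slope jumps $\alpha_i$ and $V=\sum|\alpha_i|>0$. Let $X$ be any interval, possibly $\mathbb R$, containing the breakpoints in its interior. Then*
$$\mathcal E(\phi,X)\sim\frac{\pi BV}{4}\cdot\frac{T}{W\log\min\{K,\log W\}} .$$

*(b) Let $\phi:\mathbb R^n\to\mathbb R$ be a difference of two maxima of finitely many affine functions. Let $X\subseteq\mathbb R^n$ contain a segment on which $\phi$ is not affine. Then eventually $c\kappa\le\mathcal E(\phi,X)\le C\kappa$, with constants depending only on $\phi$ and $X$.*

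*Proof.* The lower bound in (a) is Theorem 1. For (b), parametrize the segment as $x_0+tv$ with $\|v\|_1=1$. Restriction to this line increases neither the width nor the weight bound, so Theorem 1 applies again.

For the upper bounds, write $\phi$ as in (6) with $r\ge2$, and let $D=\sum_i\max_j\|\nabla\ell_{ij}\|_\infty$. Choose
$$w=\frac{W-\|\nabla\ell_0\|_\infty}{D}-1,\qquad m=\Big\lfloor\big(R/\log^2R\big)^{1/(r-1)}\Big\rfloor,$$
and apply Lemma 5 to the correction from Lemma 4. By (7), the weight bound is $W$. The width is $O(R/\log^2R)$, hence eventually at most $K$. Moreover,
$$M=m^{Cm}\le e^{CR/\log R}=W^{o(1)},$$
so $M\le w$ eventually and $TM^2/w^2=o(\kappa)$. Lemma 4(a) bounds the error by $O(T/(w\log m))=O(\kappa)$. This proves (b).

In case (a), write $\phi=\ell_0+\sum_i\frac{\alpha_i}2|x-\gamma_i|$. Take $r=2$ and $\ell_{i1}=-\ell_{i2}=|\alpha_i|(x-\gamma_i)/2$, so that $w\sim2W/V$. Lemma 4(b) gives
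$$|f(x)-\phi(x)|\le\frac{T}{w\sigma_m}\Big(B\sum_i\operatorname{sech}\frac{w|\alpha_i|(x-\gamma_i)}{2T}+o(1)\Big).$$
The $\gamma_i$ are distinct and $w/T\to\infty$, so the sum is at most $1+o(1)$, uniformly in $x$. Since $\sigma_m\sim\frac2\pi\log R$, the error is at most $(\pi BV/4+o(1))\kappa$. ∎

*Example 1.* The function $\max(0,\min(x,1))$ is approximated in [1, Example 1] with error at most $T\log2$. Here $V=2$. For $T\le1$, unrestricted width and $W\to\infty$, the best error is asymptotic to
$$\frac{\pi B}{2}\cdot\frac{T}{W\log\log W},\qquad\frac{\pi B}2=0.4400\ldots$$
Width $\log W$ suffices to achieve this, and width $(\log W)^{1-o(1)}$ is necessary.

### D. Differences of convex functions

The next bound is uniform over a class of targets, so it does not depend on the number or spacing of the corners.

**Theorem 3 (Corners are the worst case).** *Let $\mathcal F$ be the set of differences of two 1-Lipschitz convex functions on $[0,1]$. There are absolute constants $c,C,W_1$ such that, for $0<T\le1$, $W\ge W_1$ and $K=\infty$,*
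$$\frac{cT}{W\log\log W}\le\sup_{\phi\in\mathcal F}\mathcal E(\phi,[0,1])\le\frac{CT}{W\log\log W}.$$

*Proof.* The lower bound follows from Theorem 1 for $|x-\frac12|$. It is uniform in $T\le1$ because that theorem holds along every sequence satisfying (1).

For the upper bound, it suffices to treat one 1-Lipschitz convex function. Write it as
$$\phi(x)=\ell_0(x)+\int|x-y|\,d\mu(y),$$
where $\ell_0$ is affine, $|\ell_0'|\le1$, and $\mu\ge0$ is a measure on $(0,1)$ of mass at most 1. Let $w$ be large and $\delta=T/w$.

*A partition.* For a half-open dyadic interval $I$ with midpoint $x_I$, put
$$\Phi(I)=|I|\int\big(1+|y-x_I|/|I|\big)^{-4}d\mu(y).$$
Starting from $[0,1)$, bisect every interval with $\Phi(I)>\delta$. Since $\Phi(I)\le|I|$, the process ends in a finite partition $\mathcal P$. We claim that
$$|I|\mu(I)\le6\delta\ \ (I\in\mathcal P),\qquad\sum_{I\in\mathcal P}\frac1{|I|}\le\frac C\delta,\qquad\sup_x\sum_{I\in\mathcal P}e^{-|x-x_I|/(2|I|)}\le C. \tag{9}$$
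The first bound follows from $\Phi(I)\le\delta$ and $(3/2)^4<6$.

For the second, observe that the dyadic intervals $J\subseteq[0,1)$ with $|J|\mu(J)>\lambda$ satisfy $\sum1/|J|\le2/\lambda$. Indeed, the minimal ones are disjoint and satisfy $1/|J|<\mu(J)/\lambda$, and the ancestors of a minimal $J$ contribute less than $1/|J|$ in total. If $I$ is bisected, then
$$\delta<\Phi(I)\le16\sum_{k\in\mathbb Z}(1+|k|)^{-4}\,|I|\,\mu(I+k|I|).$$
So some translate $J=I+k|I|$ has $|J|\mu(J)>\delta(1+|k|)^2/64$. Apply the observation for each $k$ and sum over $k$. The bisected intervals then satisfy $\sum1/|I|\le C/\delta$, and the second bound follows.

For the third, fix $x$ and $t\ge1$, and consider the intervals $I\in\mathcal P$ with $|x-x_I|\le t|I|$. Let $I,J$ be two of them with $|J|<|I|$, and let $J'$ be the parent of $J$. Then $|J'|\le|I|$ and $|x_I-x_{J'}|\le2t|I|$, so
$$\delta\ge\Phi(I)\ge(3t)^{-4}\frac{|I|}{|J'|}\Phi(J')>(3t)^{-4}\frac{|I|}{|J'|}\,\delta .$$
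These intervals therefore have $O(\log 3t)$ different lengths, each occurring at most $2t+1$ times. Their number is $O(t^2)$, which proves (9).

*Approximating one piece.* Let $I\in\mathcal P$ have $\mu(I)>0$, and let $y_I$ be the barycenter of $\mu$ on $I$. Put $t=(x-y_I)/|I|$ and $\tau=|I|\mu(I)/T\le6/w$. Then
$$\int_I|x-y|\,d\mu(y)=T\tau\psi(t),$$
where $\psi$ is 1-Lipschitz and equals $|t|$ for $|t|\ge1$. The function $g=\psi\cosh t-t\sinh t$ equals $|t|e^{-|t|}$ for $|t|\ge1$. Its $L^1$ norm and Lipschitz constant are thus bounded by absolute constants.

Take $m=\lfloor\sqrt{\log w}\rfloor$, and apply Lemma 3 to $g*\chi_{\sigma_m/2}$ with $d=1$ and $\rho=\frac12$. We get $S_0=S_+-S_-$, split by signs, such that $|S_0-g|\le Ce^{|t|/2}/\log m$. Its exponents lie in $[0,\frac14]$, and its coefficients have absolute sum at most $M=Cm^{9m}=w^{o(1)}$. In particular, $S_\pm/\cosh t\le2Me^{-3|t|/4}$. Taylor's formula in $\tau$ now gives
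$$\begin{aligned}\log\frac{\cosh((1+\tau)t)+\tau S_+(t)}{\cosh t+\tau S_-(t)}&=\tau\,\frac{t\sinh t+S_0(t)}{\cosh t}+O\big(\tau^2M^2e^{-|t|/2}\big)\\&=\tau\psi(t)+O\Big(\frac{e^{-|t|/2}}{w\log m}\Big).\end{aligned}$$
Multiplied by $T$, the left side is a $\mathrm{DLSE}_T$ function of $x$ with weight bound $2T/|I|$.

*Summation.* Add these functions and $\ell_0$. By (9) and $|y_I-x_I|\le|I|/2$, the result has weight bound $Cw$ and error at most $CT/(w\log\log w)$. Take $w$ to be a small constant multiple of $W$. ∎

## V. Subtraction-free approximation on the positive orthant

As in [1], the *relative error* between positive functions $F$ and $\ell$ is the supremum of
$$\frac{|F-\ell|}{\min(F,\ell)}=e^{|\log F-\log\ell|}-1 .$$

### A. Ratios of polynomials with nonnegative coefficients

**Corollary 1 (Newman's problem without subtraction).** *Let $e_N$ be the infimum of the relative error between $\max(1,z)$ and $P/Q$ on $z>0$, over nonzero polynomials $P,Q$ of degree at most $N$ with nonnegative coefficients. Then*
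$$\lim_{N\to\infty}e_N\,N\log\log N=\frac{\pi B}2 .$$
*The same holds on every compact subinterval of $(0,\infty)$ with 1 in its interior.*

*Proof.* Put $z=e^x$, so that the logarithm of the target is $\max(0,x)$. After multiplying $P$ and $Q$ by $z^{-N/2}$, the function $\log(P/Q)$ is a network with $T=1$ and $W=N/2$. Theorem 1 with $K=\infty$ gives the lower bound.

For the upper bound, let $w$ be the largest even integer below $N$, and let $m=\lfloor\log N/(\log\log N)^2\rfloor$. For large $N$ we can choose $h\in[m^{-7},m^{-6}]$ with $wh/2$ an integer. Apply Lemmas 4(b) and 5 with $T=1$, $\nu=\epsilon_1=1$, $\ell_0=\ell_{11}=0$ and $\ell_{12}=x$. By (7), all weights are integers in $[0,w+1]\subseteq[0,N]$. Since $M=N^{o(1)}$, the logarithmic error on $\mathbb R$ is at most
$$\frac{B+o(1)}{w\sigma_m}=\frac{\pi B+o(1)}{2N\log\log N}.\qquad∎$$

### B. Length of subtraction-free expressions

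A subtraction-free expression is a formula built from variables and positive constants by the operations $+$, $\times$ and $/$. Its *length* is the number of occurrences of variables. The approximants in [1, Corollary 4] have the form $E(z_1^{1/q},\dots,z_n^{1/q})^{1/p}$, with $E$ subtraction-free and $p,q$ positive integers.

**Corollary 2.** *Let $s(\varepsilon)$ be the least length of a subtraction-free expression $E$ such that, for some $p,q$, the function $E(z_1^{1/q},z_2^{1/q})^{1/p}$ approximates $\max(z_1,z_2)$ on $[\frac12,2]^2$ with relative error at most $\varepsilon$. As $\varepsilon\to0$,*
$$s(\varepsilon)=\Theta\Big(\frac1{\varepsilon\log\log(1/\varepsilon)}\Big).$$
*This order is attained with $p=q=1$, on the whole open orthant.*

*Proof.* For the upper bound, take $z_1P(z_2/z_1)/Q(z_2/z_1)$ with $P,Q$ from Corollary 1. Horner's rule gives length at most $4N+1$.

For the lower bound, let $E$ have length $s$ and set $z_1=1$. By induction on the formula, $E$ is a ratio of polynomials of degree at most $s$ with nonnegative coefficients. Hence $f(x)=\frac1p\log E(1,e^{x/q})$ is a network with $T=1/p$ and weight bound $W_0=sT/2$. It is within $\varepsilon$ of $\max(0,x)$ on $[-\log2,\log2]$. Since $|f'|\le2W_0$, we have $W_0\ge\frac14$ for small $\varepsilon$.

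By Theorem 1, there are constants $c>0$ and $W_1\ge3$ such that this target has $\mathcal E\ge cT/(W\log\log W)$ for all $T\le1$ and $W\ge W_1$. Taking $W=4W_1W_0=2W_1sT$ gives
$$\varepsilon\ge\frac{c}{2W_1s\log\log(2W_1s)},$$
which implies the claim. ∎

With subtraction, length $O(\log^2(1/\varepsilon))$ suffices: apply Newman's approximation of $|t|$ in the identity $\max(z_1,z_2)=\frac{z_1+z_2}2(1+|t|)$, where $t=\frac{z_1-z_2}{z_1+z_2}$. Corollary 2 concerns expressions, which is the model of [1]. It does not extend to circuits, where high powers can be computed by repeated squaring.

## VI. Conclusions

We determined the asymptotic error of $\mathrm{DLSE}_T$ networks on piecewise affine functions, jointly in temperature, weight bound and width. The constant is exact in one variable, and the order is exact in every dimension. The elementary Lehmer mean is not optimal, but a subtraction-free ratio of the same degree $N$ can improve on it only by a factor of order $\log\log N$. This gain is asymptotic, and we make no claim that the construction is competitive at moderate sizes. The exact constant in several variables remains open.
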